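\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{What Is a Normalizer Network Worth?\\ An Accuracy--Complexity Law for Low-Temperature CLIP Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent methods for CLIP training, such as NeuCLIP, use an auxiliary network to predict the normalizers of the contrastive loss. We ask how many encoder evaluations a given predictor can save. The encoders are smooth black boxes, the temperature $\tau$ is fixed, and the goal is an $\eps$-stationary point of the true global loss that is no worse than the initialization. Let $N$ bound the softmax weight of any pair and $H$ the average weight received by any example, both relative to uniform. Let $\mu_k$ be the $k$-th moment of the predictor's absolute log-error, which we assume is at most one. If $\mu_{k+1}\lesssim\eps^{1+\gamma}$ for some $\gamma>0$, and either $k=1$ or $\mu_k\gtrsim\eps$, we prove that the optimal number of evaluations is
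\[
N^{1-1/(k+1)}+H^{1/k}N^{1-1/k},
\]
up to factors polynomial in $1/\eps$ and $1/\tau$. This holds for fixed $k$, small $\eps$, $N\ge\eps^{-3}$, $H\ge k+6$ and $\tau\lesssim\min\{\eps^{3/2},1/\log(N/\eps)\}$. Thus exact normalizers reduce the cost from nearly $N$ to $\sqrt N+H$, and no further. A mean squared error slightly below $\eps$ earns this entire gain, whereas one far above $\eps$ can forfeit almost all of it. The upper bound comes from a new gradient estimator that uses only the predictor's values. The lower bounds hold for all randomized algorithms, with unlimited memory.
\end{abstract}

\section{Introduction}

The loss of Contrastive Language-Image Pre-training (CLIP) \citep{radford} compares every image with every text. Its gradient contains one normalizer per example, and each normalizer is a sum over the whole dataset. Three ways of handling these sums are in use. The first replaces the dataset by a very large batch. The second keeps a running estimate for every example \citep{yuan,fastclip}, and its error grows with the ratio of dataset size to batch size. The third trains a small network to predict the normalizers \citep{amorlip,neuclip}.

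NeuCLIP \citep{neuclip} derives the third approach from a variational form of the loss. Its authors report a smaller mean squared error for the log-normalizers, together with better models. Their convergence theorem concerns a surrogate objective, and takes the variance of the stochastic gradient as a given constant. It therefore leaves open the question behind the approach:
\begin{center}
\emph{How accurate must predicted normalizers be, and how much training can that accuracy save?}
\end{center}

We treat the predictor as a given side oracle and count encoder evaluations. Two properties of the softmax weights matter. The \textbf{sharpness} $N$ bounds the weight of a single pair relative to uniform, and never exceeds the dataset size. The \textbf{hubness} $H$ bounds the average relative weight that one example receives from all anchors. The answer is expressed through
\begin{equation}\label{eq:Bk}
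B_k:=N^{1-1/(k+1)}+H^{1/k}N^{1-1/k},\qquad k=1,2,\dots
\end{equation}
This sequence starts at $\sqrt N+H$ and increases to order $N$. Roughly, the optimal cost is $B_k$, where $k$ is the last order at which the moment of the prediction error exceeds $\eps$. Here ``optimal'' means up to factors polynomial in $1/\eps$ and $1/\tau$, in the low-temperature range of Corollary~\ref{cor:law}.

Our \textbf{contributions} are as follows.
\begin{itemize}
\item We give a gradient estimator with batch size $B_k\cdot\mathrm{poly}(1/\eps)$ whose bias is governed by the $(k+1)$-th moment of the error, provided that the log-error is bounded and $\tau\le\eps^{3/2}$ (Theorem~\ref{thm:upper}). A series expansion alone gives the $k$-th moment. We gain the extra order from a predictor that need not even be continuous.
\item We prove matching lower bounds in $N$ and $H$ at low temperature (Theorem~\ref{thm:lower}). They hold for every prescribed error distribution whose $k$-th moment exceeds a constant multiple of $\eps$. The bound $\sqrt N+H$ holds even for exact normalizers.
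\item We deduce a threshold for the quantity that is measured in practice. The value of a mean-squared-error guarantee changes abruptly near $\eps$ (Table~\ref{tab:law}). Moreover, when $H$ is of order $N$, no predictor improves the dependence on $N$.
\end{itemize}

\section{Related Works}

\textbf{Optimizing the Global Contrastive Loss.} Methods with per-example estimates have nonconvex sample complexity $O(n\eps^{-4})$ \citep{sox} or $O(n\eps^{-3})$ \citep{msvr} on $n$ examples. For the contrastive loss, their constants are exponential in $1/\tau$. \citet{scent} treat convex problems and show the role of a second-moment ratio of the weights, a quantity related to our $N$. Other methods sample negatives from a cache \citep{lindgren} or from Markov chains \citep{yau}, at a cost polynomial in $n$. Tight bounds are known for ordinary nonconvex finite sums \citep{peng}. None of these results relates the cost of training to the accuracy of an external predictor.

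\textbf{Estimation with Predicted Nuisances.} Canceling the leading error of a pilot estimate is the principle of orthogonal estimation \citep{dml}. Removing further orders by U-statistics is due to \citet{robins}, and our expansion is of this kind. \citet{bkw} prove lower bounds for functional estimation when only the accuracy of the pilot is known, which is also our viewpoint. Our control variate combines gradient-based subspaces \citep{constantine}, random-sign perturbations \citep{spall} and high-order numerical differentiation \citep{riesz,polyak}.

\textbf{Collision Lower Bounds.} Hiding information until several related samples are seen is a standard technique in distribution testing \citep{rrss,valiant}. The closest result in spirit is that of \citet{eden}. They show that constant-factor frequency predictions reduce the cost of support estimation on $n$ symbols to about $n^{1-\Theta(1/\log(1/\eps))}$. We study an optimization problem, in which the predictor can be queried at any parameter value, and we identify the exponent from the moments of the error and the hubness. Hubs are a well-known feature of high-dimensional data \citep{hubs}.

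\section{Preliminary}

\textbf{Notations.} There are $n\ge2$ image--text pairs. Pair $i$ has unit embeddings $u_i(w),v_i(w)\in\R^d$, where $w\in\R^p$, and $s_{ij}=\ip{u_i}{v_j}$. A \emph{row} $a$ is a pair $i$ together with a choice of anchor modality. We put $h_{aj}=s_{ij}-s_{ii}$ for the image row of $i$, and $h_{aj}=s_{ji}-s_{ii}$ for its text row. The symbols $\E_a$ and $\E_j$ denote uniform averages over the $2n$ rows and the $n$ examples. Positive constants $c,C$ depend only on their subscripts and may change between occurrences. The notation $\widetilde O$ hides powers of $\log(1/(\tau\eps))$ and constants depending on $k$ and $\gamma$.

\textbf{Global Contrastive Loss.} Fix $\tau\in(0,1]$ and $\lambda\in[0,1]$. For a row $a$ of example $i$, define
\begin{equation}\label{eq:loss}
Z_a(w)=\lambda+\frac1{n-1}\sum_{j\ne i}e^{h_{aj}(w)/\tau},\qquad F(w)=\tau\,\E_a\log Z_a(w).
\end{equation}
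Up to a factor of two and an additive constant, $F$ is the loss of \citet{neuclip} at a fixed temperature. Define the relative weights
\[
q_{aj}=\frac n{n-1}\cdot\frac{e^{h_{aj}/\tau}}{Z_a}\quad(j\neq i),\qquad q_{ai}=0 .
\]
Then $\E_jq_{aj}=1-\lambda/Z_a$, and
\[
\nabla F=\E_a\,g_a,\qquad g_a:=\E_j\,q_{aj}\nabla h_{aj}.
\]

\begin{assumption}\label{as:main}
The following conditions hold at every $w$, for given numbers $1\le H\le N\le n$.
\begin{enumerate}
\item[(a)] Each $u_i$ and $v_i$ is twice continuously differentiable, and its second derivative along any unit direction has norm at most $1$.
\item[(b)] $q_{aj}\le N$ for all $a,j$, and $\E_a\,q_{aj}\le H$ for all $j$.
\end{enumerate}
\end{assumption}

\begin{remark}
Any other smoothness constant reduces to (a) by rescaling $w$. Condition (b) always holds with $H=N=\min\{n,2e^{2/\tau}\}$. Differentiating $\|u_i\|^2=1$ twice shows that $u_i$ is $1$-Lipschitz, and likewise for $v_i$. Hence
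\begin{equation}\label{eq:basic}
|h_{aj}|\le2,\quad\|\nabla h_{aj}\|\le4,\quad\|\nabla^2h_{aj}\|\le8,\quad
\|\nabla^2F\|\le 8+\frac{16}\tau\le\frac{24}\tau,\quad \sup F-\inf F\le4 .
\end{equation}
\end{remark}

\textbf{Predicted Normalizers.} A \emph{predictor} is any family of positive measurable functions $\widehat Z_a(w)$. Its log-error is $\eta_a=\log\widehat Z_a-\log Z_a$. An \emph{error profile} is a random variable $\Theta\in[0,1]$. The predictor has profile $\Theta$ if
\[
\Pr\nolimits_a\big(|\eta_a(w)|>x\big)\le\Pr(\Theta>x)\qquad\text{for all $w$ and all $x\ge0$.}
\]
We write $\mu_k=\E\,\Theta^k$. Exact normalizers correspond to $\Theta=0$, and uniform accuracy $\delta$ to $\Theta=\delta$. The mean squared error reported by \citet{neuclip} corresponds to $\mu_2$.

\textbf{Complexity.} A \emph{call} at $(w,i)$ returns $u_i(w)$, $v_i(w)$, their Jacobians, and $\widehat Z_a(w)$ for the two rows of $i$. An algorithm knows the problem parameters and $\Theta$. It may be randomized and adaptive, and its memory and other computation are unrestricted. With probability at least $2/3$ it must output an \emph{$\eps$-solution}, that is, a point with
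\[
\|\nabla F(w)\|\le\eps\qquad\text{and}\qquad F(w)\le F(0).
\]
The second condition excludes stationary points that are worse than the initialization, and our lower bounds use it. The complexity is the smallest number of calls that suffices for all instances satisfying Assumption~\ref{as:main}, in all dimensions, and for all predictors with profile $\Theta$. The cost of obtaining the predictor is not counted.

\textbf{Mini-batch Approximation.} Since $\E_jq_{aj}^2\le N$, averages over $B$ uniform negatives estimate $Z_a$ and $\tau\nabla Z_a$ with mean squared error $O(Z_a^2N/B)$. So $N\cdot\mathrm{poly}(1/\eps,1/\tau)$ calls suffice without any predictor. This is the baseline that a predictor should improve.

\section{CLIP Training with Corrected Normalizers}

We first expand the gradient around the predicted normalizers. We then construct a control variate that removes one more order of error, and finally state the algorithm.

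\subsection{Expanding around the prediction}

Fix $w$ and let $r_a=Z_a/\widehat Z_a$. Although $r_a$ is unknown, the quantities
\[
\widehat q_{aj}:=r_aq_{aj},\qquad R_{aj}:=1-\lambda/\widehat Z_a-\widehat q_{aj}
\]
can be computed from two calls, and $\E_jR_{aj}=1-r_a$. For a vector $b$ attached to the row, define
\begin{equation}\label{eq:kernel}
K(a,b;j_1,\dots,j_k)=b+\Big(\widehat q_{aj_1}\nabla h_{aj_1}-(1-R_{aj_1})\,b\Big)\sum_{\ell=1}^k\ \prod_{t=2}^{\ell}R_{aj_t}.
\end{equation}
For independent uniform $j_1,\dots,j_k$, summing a geometric series gives
\begin{equation}\label{eq:mean}
\E_{j_1,\dots,j_k}K=b+r_a(g_a-b)\sum_{\ell=0}^{k-1}(1-r_a)^\ell=g_a-(1-r_a)^k(g_a-b).
\end{equation}
We draw one batch of rows and $k$ batches of negatives, and average $K$ over all combinations. The average factorizes, so batches of size $B$ require only $kB^2$ pair terms. Lemma~\ref{lem:var} shows that the variance is small once $B$ is sufficiently larger than $B_k$.

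For $k=1$ and $b=0$, this is the usual gradient with predicted normalizers plugged in. For $k=1$ and $b=\tau\nabla\log\widehat Z_a$, it is the gradient of the NeuCLIP objective, differentiated through the predictor. By \eqref{eq:mean}, the latter choice helps when $b$ is close to $g_a$. However, accurate values of $\widehat Z_a$ do not imply accurate derivatives.

\subsection{A control variate from predicted values}

We obtain $b$ by differentiating the true normalizer numerically, with the predictions serving as noisy values. Doing so in all of $\R^p$ would introduce an error that grows with $p$. We therefore first estimate
\begin{equation}\label{eq:Sigma}
\Sigma=\E_a\E_j\,\widehat q_{aj}\,\nabla h_{aj}\nabla h_{aj}^{\top}
\end{equation}
by its average $\widehat\Sigma$ over a batch of rows and a batch of negatives. Let $U$ be spanned by the eigenvectors of $\widehat\Sigma$ with eigenvalue at least $2\eps$. Let $\xi$ be the sum of an orthonormal basis of $U$ with independent uniform signs.

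Put $D=\lceil\log_2(1/\eps)\rceil$. For $1\le\ell\le2D$, let
\[
\phi_\ell=\frac{(2\ell-1)\pi}{2D},\qquad t_\ell=\sin\phi_\ell,\qquad\omega_\ell=\frac{(-1)^{\ell+1}}{4D\sin^2(\phi_\ell/2)} .
\]
The interpolation formula of \citet{riesz}, applied to $P(\sin\phi)$, states that
\begin{equation}\label{eq:riesz}
P'(0)=\sum_\ell\omega_\ell P(t_\ell)\ \text{ for every polynomial $P$ of degree at most $D$},\qquad\sum_\ell|\omega_\ell|=D .
\end{equation}
Our control variate costs $2D+1$ calls and is given by
\begin{equation}\label{eq:b}
b=\widehat y\,\xi,\qquad\widehat y=\sum_\ell\omega_\ell\,\frac{\widehat Z_a(w+\tau t_\ell\xi)}{\widehat Z_a(w)} .
\end{equation}

\subsection{The algorithm and its convergence}

\begin{algorithm}[ht]
\caption{CLIP training with corrected normalizers of order $k$}\label{alg:main}
\KwIn{order $k$, batch size $B$, number of repetitions $S$, accuracy $\eps$}
Set $w=0$\;
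\For{at most $\lceil1024/(\tau\eps^2)\rceil+1$ iterations}{
\For{$s=1,\dots,S$, with fresh independent samples}{
Compute $\widehat\Sigma$ and $U$ from $B$ rows and $B$ negatives\;
Draw $B$ new rows, each with its own $\xi$, and compute $b$ by \eqref{eq:b}\;
Draw $k$ batches of $B$ negatives, and let $\widehat g_s$ be the average of \eqref{eq:kernel}\;
}
Let $\widehat g$ be an estimate within $\eps/6$ of more than half of $\widehat g_1,\dots,\widehat g_S$ (or $\widehat g_1$ if there is none)\;
\lIf{$\|\widehat g\|\le3\eps/4$}{\Return $w$}
Update $w\leftarrow w-\tau\widehat g/24$\;
}
\end{algorithm}

Algorithm~\ref{alg:main} keeps no per-example state. Its \emph{plain version} sets $b=0$ and skips the subspace step.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:main} hold, and let $k\ge1$, $\gamma\in(0,1]$ and $\eps\in(0,1/2]$. For suitable $B$ and $S$, the following statements hold with probability at least $2/3$.
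\begin{enumerate}
\item[(a)] If $\mu_k\le c_k\eps$, the plain version finds an $\eps$-solution in $\widetilde O(B_k\,\tau^{-1}\eps^{-4})$ calls.
\item[(b)] If $\mu_{k+1}\le c_{k,\gamma}\,\eps^{1+\gamma}$ and $\tau\le\eps^{3/2}$, Algorithm~\ref{alg:main} finds an $\eps$-solution in $\widetilde O(B_k\,\tau^{-1}\eps^{-5})$ calls.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It uses the profile only through $|\eta_a|\le1$ and the stated moment bound at each $w$.

\section{The Limits of Normalizer Prediction}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Let $k\ge1$ and $\lambda\in[0,1]$. Suppose that
\begin{equation}\label{eq:range}
\eps\le c_k,\qquad k+6\le H\le N\le n,\qquad N\ge\eps^{-3},\qquad\tau\le\frac1{100\log(N/\eps)} .
\end{equation}
\begin{enumerate}
\item[(a)] For every profile with $\mu_k\ge C_k\eps$, the complexity is at least $c_k\eps^2B_k$. This holds already for $p=1$ and $d=O(\log N)$.
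\item[(b)] With exact normalizers, and hence for every profile, the complexity is at least $c(\sqrt N+H)$. Here $p$ and $d$ are polynomial in $N$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In part (a), each anchor has $k$ negatives whose weights are perturbed by hidden signs, within the error allowed to the predictor. The logarithm in \eqref{eq:loss} couples these signs. Their product enters the gradient with an average coefficient of order at least $\mu_k$, and it determines the descent direction. An algorithm learns nothing about this product until it has seen every sign of one group.

\subsection{The accuracy--complexity law}

Theorems~\ref{thm:upper}(b) and \ref{thm:lower} together give the main result.

\begin{corollary}\label{cor:law}
Assume \eqref{eq:range} and $\tau\le\eps^{3/2}$. Suppose that $\mu_{k+1}\le c_{k,\gamma}\,\eps^{1+\gamma}$ for some $\gamma\in(0,1]$, and that either $k=1$ or $\mu_k\ge C_k\eps$. Then the complexity lies between
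\[
c_k\,\eps^2B_k\qquad\text{and}\qquad\widetilde O\big(B_k\,\tau^{-1}\eps^{-5}\big).
\]
In particular, if $\eps$ is fixed and $1/\tau$ is polylogarithmic in $N$, it equals $B_k$ up to polylogarithmic factors.
\end{corollary}

\begin{table}[ht]
\centering
\caption{Complexity up to factors polynomial in $1/\eps$ and $1/\tau$, under \eqref{eq:range} and $\tau\le\eps^{3/2}$. Log-errors are at most one. In the second and third rows, $\eps$ is sufficiently small in terms of $s$.}\label{tab:law}
\begin{tabular}{lll}
\toprule
Guarantee on the predictor & Condition & Complexity\\
\midrule
Exact & & $\sqrt N+H$\\
Uniform error $\delta=\eps^{1/s}$ & $0<s<2$ & $\sqrt N+H$\\
Uniform error $\delta=\eps^{1/s}$ & $k<s<k+1$ & $N^{1-1/(k+1)}+H^{1/k}N^{1-1/k}$\\
Mean squared error $\Delta$ & $\Delta\le c_\gamma\eps^{1+\gamma}$ & $\sqrt N+H$\\
Mean squared error $\Delta$ & $\Delta\ge C_k\eps$ & at least $N^{1-1/(k+1)}$\\
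No predictor & & at least $N^{1-1/(k+1)}$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Uniform Error.} For $\Theta=\delta$ we have $\mu_k=\delta^k$. With bounded hubness, the exponent of $N$ is a staircase $\frac12,\frac23,\frac34,\dots$, with steps at $\delta\approx\eps^{1/2},\eps^{1/3},\dots$ Improving the predictor between two steps does not change the exponent.

\textbf{Mean Squared Error.} A profile that equals $1$ with probability $\Delta$, and $0$ otherwise, has every moment equal to $\Delta$. This gives the fifth row of Table~\ref{tab:law}, whose exponent tends to $1$ as $\Delta/\eps\to\infty$. The last row follows from $\Theta=1$, since an algorithm may ignore its predictor. Two predictors with the same mean squared error can thus have very different value, and the higher moments tell them apart.

\textbf{Dependence on the Dataset Size.} Take $N=n$ in Theorem~\ref{thm:lower}(b). At low temperature, a method with $B$ calls per iteration needs $\Omega((\sqrt n+H)/B)$ iterations in the worst case, even with a perfect predictor. For $H$ of order $n$, the factor $n/B$ remains. This is consistent with the theorem of \citet{neuclip}, whose variance constants are allowed to depend on the instance.

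\section{Conclusion}

We have related the accuracy of predicted normalizers to the number of encoder evaluations in CLIP training. At low temperature, the dependence on sharpness and hubness is set by the order at which the moments of the prediction error fall below the target accuracy.

The result has several limits. The powers of $\eps$ and $\tau$ in our bounds do not match, and the constants are large. Corollary~\ref{cor:law} does not decide profiles whose relevant moments lie between the two thresholds. We do not know how far the condition $\tau\le\eps^{3/2}$ can be relaxed. Finally, we take the predictor as given, keep the temperature fixed, and have not tested Algorithm~\ref{alg:main} empirically.

\appendix

\section{Convergence Analysis}\label{app:upper}

The three lemmas below concern a fixed point $w$. All samples are uniform and drawn with replacement. Since $|\eta_a|\le1$ and $\lambda\le Z_a$, we have
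\begin{equation}\label{eq:r}
\tfrac13\le r_a\le3,\qquad|1-r_a|\le2|\eta_a|,\qquad|R_{aj}|\le3(1+q_{aj}).
\end{equation}
Consequently, the kernel \eqref{eq:kernel} satisfies
\begin{equation}\label{eq:Kbound}
\|K\|\le C_k(1+\|b\|)\prod_{t=1}^k(1+q_{aj_t}).
\end{equation}

\begin{lemma}\label{lem:var}
Let $\Phi(a,\xi;j_1,\dots,j_k)$ take values in a Euclidean space, where $\xi$ is auxiliary randomness drawn with the row. Suppose that
\[
\|\Phi\|\le A(a,\xi)\prod_{t=1}^k(1+q_{aj_t}),\qquad\E[A^2\mid a]\le A_0^2\quad\text{for every }a .
\]
Let $\overline\Phi$ be the average of $\Phi$ over all combinations from $k+1$ independent batches of size $B\ge B_k$. Then
\[
\E\|\overline\Phi-\E\Phi\|^2\le C_kA_0^2\,B_k/B .
\]
\end{lemma}

\begin{proof}
We use the variance expansion of \citet{hoeffding}. Regard $(a,\xi)$ as one argument, so that $\Phi$ has $k+1$ arguments. For a set $I$ of arguments, put $\zeta_I=\E\|\E[\Phi\mid I]\|^2$. Two terms of the average that share exactly the samples in $I$ have covariance at most $\zeta_I$, and they are independent if $I$ is empty. At most a fraction $B^{-|I|}$ of all pairs of terms are of this type. So the variance is at most $\sum_{I\ne\emptyset}\zeta_IB^{-|I|}$.

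Let $\Gamma(a,a')=\E_j(1+q_{aj})(1+q_{a'j})$. From $\E_j(1+q_{aj})\le2$ and Assumption~\ref{as:main}(b), we get $\Gamma\le4N$ and $\E_{a,a'}\Gamma\le4H$. If $I$ consists of the row and $\ell\ge0$ negatives, then
\[
\zeta_I\le4^kA_0^2\,\E_a\Gamma(a,a)^\ell\le C_kA_0^2N^\ell .
\]
If $I$ consists of $\ell\ge1$ negatives only, then $\|\E[\Phi\mid I]\|\le2^kA_0\,\E_a\prod_{t\in I}(1+q_{aj_t})$. Squaring and averaging gives
\[
\zeta_I\le4^kA_0^2\,\E_{a,a'}\Gamma(a,a')^\ell\le C_kA_0^2HN^{\ell-1}.
\]
For $\ell\le k$ we have $N^{\ell/(\ell+1)}\le B_k$, and for $1\le\ell\le k$ we have $N(H/N)^{1/\ell}\le B_k$. Hence $\zeta_I\le C_kA_0^2B_k^{|I|}$ in both cases. The claim follows because $B_k/B\le1$.
\end{proof}

\begin{lemma}\label{lem:sub}
If $B\ge CB_1\eps^{-2}$, then with probability at least $0.9$,
\begin{equation}\label{eq:goodU}
\dim U\le48/\eps\qquad\text{and}\qquad\E_a\ip{g_a}{x}^2\le9\eps\|x\|^2\quad\text{for all }x\perp U .
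\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:var} with $k=1$ and the Frobenius norm. By Markov's inequality, $\|\widehat\Sigma-\Sigma\|\le\eps$ with probability at least $0.9$. On this event, Weyl's inequality shows that $\dim U$ is at most the number of eigenvalues of $\Sigma$ that are at least $\eps$. Since $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\le48$, the first claim follows. For $x\perp U$, the Cauchy--Schwarz inequality and \eqref{eq:r} give
\[
\E_a\ip{g_a}x^2\le\E_a\E_j\,q_{aj}\ip{\nabla h_{aj}}x^2\le3x^\top\Sigma x\le9\eps\|x\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:bias}
Fix a subspace $U$ satisfying \eqref{eq:goodU}. Let $\tau\le\eps^{3/2}$, let $b$ be given by \eqref{eq:b}, and write $\mu=\mu_{k+1}$. Then $\E[\|b\|^2\mid a]\le CD^2/\eps$ for every $a$. Moreover, for every $\gamma\in(0,1]$,
\[
\|\E K-\nabla F\|\le C_{k,\gamma}\,D\big(\mu^{1-\gamma/4}+\sqrt{\mu\eps}\big).
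\]
\end{lemma}

\begin{proof}
\emph{Step 1: the linearized normalizer.} Fix $a$. Put $y_j=\ip{\nabla h_{aj}}\xi$ and
\[
M(t)=\lambda/Z_a+\E_j\,q_{aj}e^{ty_j}.
\]
This is a convex combination of exponentials, and $M'(0)=\ip{g_a}\xi$. Each $y_j$ is a sum of random signs whose coefficient vector has norm at most $4$. Therefore $\E_\xi e^{ty_j}\le e^{8t^2}$, and $\|y_j\|_{L^s}\le4\sqrt s$ for $s\ge2$ by Khintchine's inequality. Let $M_D$ be the Taylor polynomial of $M$ of degree $D$. For $|t|\le1$, Minkowski's inequality gives the following bounds, with norms taken over $\xi$:
\begin{equation}\label{eq:M}
\|M(t)\|_{L^s}\le e^{8s},\qquad
\|M(t)-M_D(t)\|_{L^2}\le\sum_{l>D}\frac{(4\sqrt{2l})^l}{l!}\le2^{-D}\sum_{l\ge1}\frac{(8\sqrt{2l})^l}{l!}\le C\eps .
\end{equation}

\emph{Step 2: the differentiation error.} We have $\|\xi\|^2=\dim U\le48/\eps$. By \eqref{eq:basic}, for $|t|\le1$,
\[
\Big|\frac{h_{aj}(w+\tau t\xi)-h_{aj}(w)}\tau-ty_j\Big|\le4\tau\|\xi\|^2\le192\sqrt\eps .
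\]
Write $\eta=\eta_a(w)$ and $\eta^{(\ell)}=\eta_a(w+\tau t_\ell\xi)$. The $\ell$-th ratio in \eqref{eq:b} then equals $M(t_\ell)e^{\chi_\ell}$, where
\[
|\chi_\ell|\le|\eta|+|\eta^{(\ell)}|+192\sqrt\eps\le C .
\]
With \eqref{eq:riesz} and \eqref{eq:M}, this yields $\E[\widehat y^{\,2}\mid a]\le CD^2$, which proves the first claim. Let $\mathcal E=\widehat y-\ip{g_a}\xi$. Applying \eqref{eq:riesz} to $M_D$ gives
\begin{equation}\label{eq:err}
|\mathcal E|\le\sum_\ell|\omega_\ell|\Big(CM(t_\ell)\big(|\eta|+|\eta^{(\ell)}|+\sqrt\eps\big)+|M(t_\ell)-M_D(t_\ell)|\Big).
\end{equation}

\emph{Step 3: the bias.} Now let $a$ be uniform and independent of $\xi$. The matrix $\Pi=\E\,\xi\xi^\top$ is the orthogonal projection onto $U$. For a unit vector $x$, identity \eqref{eq:mean} gives
\begin{equation}\label{eq:split}
\ip{\nabla F-\E K}x=\E\big[(1-r_a)^k\ip{g_a}{(I-\Pi)x}\big]-\E\big[(1-r_a)^k\,\mathcal E\,\ip\xi x\big].
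\end{equation}
Since $2k\ge k+1$, we have $\E|\eta|^{2k}\le\mu$. By \eqref{eq:r}, \eqref{eq:goodU} and Cauchy--Schwarz, the first term is at most $3\cdot2^k\sqrt{\mu\eps}$ in absolute value.

For the second term, use $|1-r_a|^k\le2^k|\eta|^k$, insert \eqref{eq:err}, and fix $\ell$. Put $W=M(t_\ell)|\ip\xi x|$. By \eqref{eq:M} and Khintchine's inequality, $\E[W^s\mid a]\le C_s$ for every $a$ and $s\ge2$. Also,
\[
|\eta|^k\big(|\eta|+|\eta^{(\ell)}|\big)\le2\big(|\eta|^{k+1}+|\eta^{(\ell)}|^{k+1}\big).
\]
Let $X$ be either $|\eta|^{k+1}$ or $|\eta^{(\ell)}|^{k+1}$. Then $X\in[0,1]$ and $\E X\le\mu$. For $\eta^{(\ell)}$, this follows by conditioning on $\xi$. H\"older's inequality gives
\[
\E[WX]\le\|W\|_{L^{4/\gamma}}(\E X)^{1-\gamma/4}\le C_\gamma\,\mu^{1-\gamma/4}.
\]
The remaining terms of \eqref{eq:err} satisfy, for every $a$,
\[
\E_\xi\Big[\big(C\sqrt\eps\,M(t_\ell)+|M(t_\ell)-M_D(t_\ell)|\big)\,|\ip\xi x|\Big]\le C\sqrt\eps .
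\]
They therefore contribute at most $C_k\sqrt\eps\,\E|\eta|^k\le C_k\sqrt{\mu\eps}$. Summing over $\ell$ with $\sum_\ell|\omega_\ell|=D$, and maximizing over $x$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first show that each $\widehat g_s$ is within $\eps/12$ of $\nabla F(w)$ with probability at least $0.8$.

In case (a), $b=0$. By \eqref{eq:mean} and \eqref{eq:r}, the bias is at most $4\cdot2^k\mu_k\le\eps/24$. Take $B=\lceil C_kB_k\eps^{-2}\rceil$. By \eqref{eq:Kbound} and Lemma~\ref{lem:var}, the deviation from the mean is at most $\eps/24$ with probability at least $0.9$.

In case (b), take $B=\lceil C_kB_kD^2\eps^{-3}\rceil$. Since $B_k\ge B_1$, Lemma~\ref{lem:sub} gives \eqref{eq:goodU} with probability at least $0.9$. Condition on such a subspace. Because $(1+\gamma)(1-\gamma/4)\ge1+\gamma/2$, Lemma~\ref{lem:bias} bounds the bias by $C_{k,\gamma}\,c_{k,\gamma}^{1/2}\,D\,\eps^{1+\gamma/2}$. This is at most $\eps/24$ when $c_{k,\gamma}$ is small, since $D\eps^{\gamma/2}\le C_\gamma$. Lemma~\ref{lem:var} applies with $A_0^2=C_kD^2/\eps$. So the deviation is again at most $\eps/24$ with probability at least $0.9$.

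Take $S=\lceil C\log(1/(\tau\eps))\rceil$. By Hoeffding's inequality and a union bound, with probability at least $2/3$, more than half of the estimates are within $\eps/12$ of the gradient in every iteration. On this event the selected $\widehat g$ exists, and $\|\widehat g-\nabla F(w)\|\le\eps/4$.

If the algorithm returns $w$, then $\|\nabla F(w)\|\le\eps$. Otherwise $\|\nabla F(w)\|>\eps/2$, and \eqref{eq:basic} gives
\[
F\big(w-\tfrac\tau{24}\widehat g\big)\le F(w)-\frac\tau{48}\Big(\|\nabla F(w)\|^2-\|\widehat g-\nabla F(w)\|^2\Big)\le F(w)-\frac{\tau\eps^2}{256}.
\]
The range of $F$ has length at most $4$. Hence the algorithm returns within its iteration limit, at a point with $F(w)\le F(0)$. Each iteration makes $O(SB(k+D))$ calls, which gives both bounds.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

We assume \eqref{eq:range} throughout. We construct random instances, so it suffices to consider deterministic algorithms.

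\subsection{The common layout}

Put $m=\lceil n/N\rceil$ and $N'=n/m\in[N/2,N]$. There are $n$ \emph{slots}, and examples are assigned to slots by a uniformly random bijection. Among the slots we place $G$ disjoint \emph{groups}. Each group consists of one \emph{anchor set} of size $Lm$ and at most $k+1$ \emph{witness sets} of size $m$. The remaining slots are idle.

We will specify vectors $\bar u_i,\bar v_i$ of norm at most $3/4$, and complete them to
\[
u_i=\big(\bar u_i,\sqrt{1-\|\bar u_i\|^2},\,0\big),\qquad v_i=\big(\bar v_i,\,0,\sqrt{1-\|\bar v_i\|^2}\big).
\]
Only anchors have $\bar u_i\ne0$, and only witnesses have $\bar v_i\ne0$. Members of the same set have the same vectors. Thus $s_{ij}=\ip{\bar u_i}{\bar v_j}$ and $s_{ii}=0$. A group may be \emph{off}, meaning that all its vectors vanish.

A pair is \emph{matched} if it consists of an anchor and a witness of the same group, and this group is on. Both constructions satisfy, at every $w$,
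\begin{equation}\label{eq:gap}
s_{ij}\ge0.23\ \text{ for matched pairs},\qquad s_{ij}\le0.07\ \text{ for all other pairs}.
\end{equation}
A row is \emph{active} if it contains a matched pair. In every other row all scores vanish.

\begin{lemma}\label{lem:layout}
If \eqref{eq:gap} holds and $1\le L\le H$, then Assumption~\ref{as:main}(b) holds. In an active row, the matched pairs contribute at least a fraction $1-\eps/10$ of $Z_a$.
\end{lemma}

\begin{proof}
An active row contains at least $m$ matched pairs. The share of all other terms, including $\lambda$, is therefore at most
\[
2N'e^{-0.16/\tau}\le2N(\eps/N)^{16}\le\eps/10 .
\]
The largest weight in an active row occurs at least $m$ times, so $q_{aj}\le n/m\le N$. Its unmatched weights are at most $Ne^{-0.16/\tau}\le1$. In an inactive row, $q_{aj}\le2$.

Unmatched weights thus contribute at most $2$ to $\E_aq_{aj}$. An example $j$ appears as a matched negative in at most $\max\{L,k+1\}\,m\le Hm$ rows. These rows contribute at most $Hm\cdot(n/m)/(2n)=H/2$. Finally, $2+H/2\le H$.
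\end{proof}

We let each call also reveal the slot of the queried example. Designate $J$ sets of size $m$ in each group, and call a group \emph{exposed} once all its designated sets have been queried.

\begin{lemma}\label{lem:hit}
Suppose that an algorithm queries $T\le N'G^{-1/J}/100$ distinct examples. The sequence of their slots is independent of the variables that define the embeddings of the slots. Some group is exposed with probability at most $0.01$.
\end{lemma}

\begin{proof}
Condition on those variables and on the history. The slot of a new example is then uniform among the unused slots. So the slots form a uniform sample without replacement, whatever the variables are. Any $J$ given slots all lie in this sample with probability at most $(T/n)^J$. A union bound gives $Gm^J(T/n)^J=G(T/N')^J\le0.01$.
\end{proof}

An algorithm with at most $T$ calls can be padded to query exactly $T$ distinct examples, so the lemma applies to it as well.

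\subsection{Approximate normalizers}

\textbf{Two versions.} Each group has witness sets numbered $0,\dots,k$. Let $G_0=\lceil\eps^{-2}\rceil$. By \eqref{eq:range}, $N'\ge(k+2)G_0$. We take
\[
L=1\ \text{ in version I},\qquad L=\Big\lfloor\min\Big\{H,\frac{N'}{(k+2)G_0}\Big\}\Big\rfloor\ \text{ in version II}.
\]
In both versions $G=\lfloor N'/((k+2)L)\rfloor$. The groups fit because $L+k+1\le(k+2)L$. Moreover,
\begin{equation}\label{eq:G}
G\ge\eps^{-2},\qquad GL/N'\ge1/(2k+4).
\end{equation}

Draw a uniform sign $V$. Given $V$, independently for each group $\nu$, draw signs $x_{\nu0},\dots,x_{\nu k}$ uniformly subject to $\prod_\ell x_{\nu\ell}=V$. In version II we also require $x_{\nu0}=1$. The anchors carry $x_{\nu0}$, and witness set $\ell\ge1$ carries $x_{\nu\ell}$. We designate witness sets $1,\dots,k$, and in version I also the anchor set. Thus $J=k+1$ in version I and $J=k$ in version II.

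Put $z_{\nu1}=x_{\nu0}x_{\nu1}$, and $z_{\nu\ell}=x_{\nu\ell}$ for $2\le\ell\le k$. In both versions, $z_\nu$ is uniform on the vectors in $\{\pm1\}^k$ with product $V$.

\textbf{Strengths.} For $1\le\nu\le G$, let $\vartheta_\nu=\inf\{x\ge0:\Pr(\Theta>x)\le\nu/G\}$. For every $x\ge0$,
\begin{equation}\label{eq:quant}
\Pr(\Theta>x)-\frac1G\le\frac{\#\{\nu:\vartheta_\nu>x\}}G\le\Pr(\Theta>x).
\end{equation}
If $\vartheta_\nu<\eps$, switch group $\nu$ off and set $\beta_\nu=0$. Otherwise set $\beta_\nu=\vartheta_\nu/2$. Integrating \eqref{eq:quant} against $kx^{k-1}$ on $[0,1]$ gives
\begin{equation}\label{eq:beta}
\frac1G\sum_\nu\beta_\nu^k\ge2^{-k}(\mu_k-2\eps).
\end{equation}
For $z\in\{\pm1\}^k$, define $f_\nu(z)=\big(1+\sum_{\ell=1}^ke^{\beta_\nu z_\ell}\big)^{-1}$. Let $\bar f_\nu$ be its uniform mean, and put
\[
\alpha_\nu=-\frac{L\bar f_\nu+1}{L+k+1}\in[-1,0].
\]

\textbf{Embeddings.} Fix unit vectors $e_1,\dots,e_G$ in dimension $O(\log N)$ with $|\ip{e_\nu}{e_{\nu'}}|\le1/4$ for $\nu\ne\nu'$. Normalized random sign vectors have this property with positive probability. Let $w\in\R$ and $t=(\sin w)/100$. In a group that is on, the anchors have $\bar u=\frac12e_\nu\otimes(1,x_{\nu0})$. Witness set $\ell$ has
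\[
\bar v=2e_\nu\otimes
\begin{cases}
\big(\frac14+(\alpha_\nu+1)t,\ 0\big),&\ell=0,\\
\big(\frac14+\alpha_\nu t,\ \tau\beta_\nu x_{\nu1}\big),&\ell=1,\\
\big(\frac14+\alpha_\nu t+\tau\beta_\nu x_{\nu\ell},\ 0\big),&\ell\ge2 .
\end{cases}
\]
The matched scores are $\frac14+(\alpha_\nu+1)t$ for $\ell=0$, and $\frac14+\alpha_\nu t+\tau\beta_\nu z_{\nu\ell}$ for $\ell\ge1$. Since $\tau\le0.01$, condition \eqref{eq:gap} holds. Each $\bar v$ has norm at most $0.6$, and its first two derivatives in $w$ have norm at most $0.02$. So the completed embeddings satisfy Assumption~\ref{as:main}(a). Lemma~\ref{lem:layout} gives Assumption~\ref{as:main}(b).

\textbf{The predictor.} Let $\widehat Z_a(w)$ be the normalizer obtained after deleting all terms $\tau\beta_\nu x_{\nu\ell}$ from the vectors $\bar v$. It depends on $w$ and on the slot and modality of the row, but not on the signs.

\begin{lemma}\label{lem:profile}
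This predictor has profile $\Theta$.
\end{lemma}

\begin{proof}
Inactive rows are predicted exactly. In an active row of group $\nu$, the matched parts of $Z_a$ and $\widehat Z_a$ differ by a factor of at most $e^{\beta_\nu}$. Lemma~\ref{lem:layout} applies both before and after the deletion. Hence
\[
|\eta_a|\le\beta_\nu-\log(1-\eps/10)\le\vartheta_\nu/2+\eps/5\le\vartheta_\nu .
\]
Each group contains at most a fraction $1/G$ of the rows, so the claim follows from \eqref{eq:quant}.
\end{proof}

\begin{lemma}\label{lem:signal}
If $\mu_k\ge C_k\eps$, then with probability at least $0.99$, every $\eps$-solution satisfies $(-1)^kV\sin w<0$.
\end{lemma}

\begin{proof}
All scores are affine in $t$, with slopes in $[-1,1]$. Hence $F(w)=\widetilde F(t)$ for a convex function $\widetilde F$.

Consider $t=0$, and first keep only the matched terms of each active row. In group $\nu$, the derivative of $\tau\log Z_a$ in $t$ is then $\alpha_\nu+f_\nu(z_\nu)$ for each of the $Lm$ active anchor rows. It is $\alpha_\nu+1$ for the $m$ active rows of witness set $0$, and $\alpha_\nu$ for the other $km$ active witness rows. By the choice of $\alpha_\nu$, these derivatives sum to $Lm(f_\nu(z_\nu)-\bar f_\nu)$. By Lemma~\ref{lem:layout}, restoring the other terms changes each derivative by at most $\eps/5$. Therefore
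\begin{equation}\label{eq:slope}
\Big|\widetilde F'(0)-\frac{GL}{2N'}X\Big|\le\frac\eps5,\qquad X:=\frac1G\sum_\nu\big(f_\nu(z_\nu)-\bar f_\nu\big).
\end{equation}
Groups that are off contribute zero to both quantities.

Given $V$, the vector $z_\nu$ has density $1+V\prod_\ell z_\ell$ with respect to the uniform law. Using $1/y=\int_0^\infty e^{-sy}ds$, we obtain
\begin{align*}
(-1)^kV\,\E\big[f_\nu(z_\nu)-\bar f_\nu\mid V\big]
&=\int_0^\infty e^{-s}\Big(\frac{\exp(-se^{-\beta_\nu})-\exp(-se^{\beta_\nu})}2\Big)^kds\\
&\ge\int_0^\infty e^{-s}\big(\beta_\nu se^{-2s}\big)^kds=\frac{k!\,\beta_\nu^k}{(2k+1)^{k+1}} .
\end{align*}
The inequality follows from the mean value theorem, $\sinh\beta_\nu\ge\beta_\nu$ and $e^{\beta_\nu}\le2$.

Given $V$, the groups are independent, so $X$ has variance at most $1/G\le\eps^2$. By \eqref{eq:beta} and Chebyshev's inequality, with probability at least $0.99$,
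\[
(-1)^kVX\ge c_k(\mu_k-2\eps)-10\eps .
\]
If $C_k$ is large enough, \eqref{eq:G} and \eqref{eq:slope} then give $(-1)^kV\widetilde F'(0)>100\eps$. By convexity, $F(w)\le F(0)$ forces $(-1)^kVt\le0$. If $t=0$, then $|\cos w|=1$ and $|F'(w)|=|\widetilde F'(0)|/100>\eps$. So the inequality is strict at every $\eps$-solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
The answer to a call is determined by $w$, the slot of the example, and the sign that it carries, if any. Suppose that the algorithm makes $T\le N'G^{-1/J}/100$ calls. By Lemma~\ref{lem:hit}, no group is exposed with probability at least $0.99$.

Condition on any sequence of slots that exposes no group. In each group, the algorithm sees only a proper subset of the $J$ signs carried by the designated sets. These signs are uniform and independent of $V$. So the output satisfies $(-1)^kV\sin w<0$ with conditional probability at most $1/2$. By Lemma~\ref{lem:signal}, the success probability is at most $0.52<2/3$.

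Every instance in the construction is admissible, by Lemmas~\ref{lem:layout} and \ref{lem:profile}. Thus the complexity is at least $NG^{-1/J}/200$. In version I, $G\le N$ and $J=k+1$, which gives $N^{1-1/(k+1)}/200$. In version II, $G\le2\max\{N/H,G_0\}$ and $J=k$, which gives
\[
cN\min\big\{(H/N)^{1/k},\eps^{2/k}\big\}\ge c\,\eps^2H^{1/k}N^{1-1/k}.
\]
The larger of these two bounds is at least $c\eps^2B_k$.
\end{proof}

\subsection{Exact normalizers}

Exact normalizers reveal values of the loss, so we now hide a direction in high dimension. We use the soft projection $\rho(w)=w/\sqrt{1+\|w\|^2}$, as in \citet{carmon}. Its first two derivatives are bounded independently of the dimension.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
\emph{Construction.} Each group is on and has one witness set. Let $L\in\{1,\lfloor H/4\rfloor\}$ and $G=\lfloor N'/(2L)\rfloor$. Since $N'\ge H/2\ge2L$, we have $G\ge1$ and $GL/N'\ge1/4$. Put $p=10^6\lceil N+1\rceil$. Draw a uniform unit vector $\theta\in\R^p$ and independent Haar orthogonal matrices $O_1,\dots,O_G$. With orthonormal vectors $e_\nu$, give the anchors and the witnesses of group $\nu$, respectively,
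\[
\bar u=\tfrac12e_\nu\otimes(1,\ O_\nu\theta),\qquad
\bar v=2e_\nu\otimes\big(\tfrac14+\kappa\|\rho(w)\|^2,\ -\kappa O_\nu\rho(w)\big).
\]
Here $\kappa\le0.01$ is an absolute constant, small enough for Assumption~\ref{as:main}(a). Unmatched scores vanish, and every matched score equals
\[
\sigma(w)=\tfrac14+\kappa\big(\|\rho(w)\|^2-\ip\theta{\rho(w)}\big).
\]
So Lemma~\ref{lem:layout} applies. We have $F=\Psi(\sigma)$ for a known function $\Psi$. Active anchor rows form at least $1/8$ of all rows, so $\Psi'\ge1/10$ on the range of $\sigma$.

\emph{Every solution has $\ip\theta{\rho(w)}>0.01$.} The condition $F(w)\le F(0)$ gives $\|\rho\|^2\le\ip\theta\rho$. If also $\ip\theta\rho\le0.01$, then $\|\rho\|\le0.1$. The Jacobian of $\rho$ is symmetric, with smallest eigenvalue $(1-\|\rho\|^2)^{3/2}\ge0.9$. Hence
\[
\|\nabla F(w)\|\ge0.1\cdot0.9\,\kappa\,\|2\rho-\theta\|\ge\kappa/20>\eps ,
\]
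and $w$ is not a solution.

\emph{Few calls expose no group.} For $L=1$, designate both sets of each group. Lemma~\ref{lem:hit} with $J=2$ then covers $T\le c\sqrt N$. For $L=\lfloor H/4\rfloor$, designate only the witness set. The lemma with $J=1$ covers $T\le cH$. In either case, with probability at least $0.99$, no group has both an anchor and a witness queried.

\emph{Without exposure, only linear measurements are available.} The answer to a call is determined by $w$, the slot, the number $\ip\theta{\rho(w)}$, and either $O_\nu\theta$ for an anchor or $O_\nu$ for a witness. Consider a second experiment, in which the vectors $O_\nu\theta$ are replaced by independent uniform unit vectors. Given $\theta$, the matrix $O_\nu$ is Haar distributed, the vector $O_\nu\theta$ is uniform, and different groups are independent. So the two experiments can be coupled to agree until both an anchor and a witness of one group are queried.

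In the second experiment, the algorithm sees $\theta$ only through $T\le N$ adaptive linear measurements. Count $\rho$ of the output as one more measurement. Orthonormalize the measurement directions in order, and pad them to $T+1$ directions. After each measurement, the unmeasured component of $\theta$ remains rotationally invariant in the orthogonal complement. By induction, the measured coordinates have the same law as the first $T+1$ coordinates of a uniform unit vector. Their squared norm has mean $(T+1)/p\le10^{-6}$. Since $\|\rho\|\le1$, Markov's inequality shows that the output satisfies $\ip\theta{\rho(w)}>0.01$ with probability at most $0.01$.

The success probability is therefore at most $0.02$. The two choices of $L$ give the bounds $c\sqrt N$ and $cH$, and the larger of them is at least $c(\sqrt N+H)/2$.
\end{proof}

\end{document}
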